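# SMALL RANDOM BIAS MAKES REINFORCEMENT LEARNERS COLLUDE

Claude

*Autonomous unpublished manuscript*

## 1. THE ALGORITHMS AND THEIR BIAS

This section sets up the model, which uses the actor-critic Q-learning (ACQ) rule of Possnig (2023). The online appendix to that paper shows that a stable equilibrium is learned with positive probability, and that this survives a small enough bias in the critic. It leaves the distribution over outcomes open.

I draw the bias at random and determine that distribution for algorithms that remember up to $k$ periods. Without bias, these algorithms learn static Nash play from every initial condition. Now add a mean-zero bias of arbitrarily small size $\gamma$, and let $k$ be at least of order $\log(1/\gamma)$. If monitoring passes an explicit threshold, patient algorithms collude with probability exponentially close to one, and their profit gain does not vanish with $\gamma$ (Theorem 2). The threshold is sharp (Theorem 3), and the gain can approach the largest feasible one (Theorem 4). The bias may be shared by the firms or, in a class of Bertrand markets, drawn independently by each.

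There are $N\ge2$ firms with discount factor $\delta\in(0,1)$. Each period they choose actions $z=(z_1,\dots,z_N)$ from a compact interval $\mathbf X$. Stage payoffs $u^i(z)$ are continuous and symmetric. A public signal $y\in\{0,1\}$ equals $1$ with probability $p(z)$, where $p$ is continuous, symmetric, and takes values in $[1-q,q]$ for some $q<1$.

The state is the list of signals seen since memory was last cleared, which happens every $k$ periods. Thus the state space $S_k$ consists of the binary words of length less than $k$. Signal $y$ moves state $s$ to $sy$, and a word of length $k$ is replaced by the empty word $\varnothing$. The *height* of $s$ is $k-|s|$. A policy is a map $\rho^i:S_k\to\mathbf X$.

DEFINITION 1—Biased critic: Given $\gamma\in[0,1]$ and numbers $\varepsilon^i(s)$, firm $i$'s critic at profile $\rho$ is the solution of

$$Q^i(s,a;\rho)=u^i(a,\rho^{-i}(s))+\gamma\varepsilon^i(s)+\delta\,\mathbb E\Big[\max_{a'}Q^i(s',a';\rho)\,\Big|\,s,a,\rho^{-i}(s)\Big].\tag{1}$$

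The bias is a Bellman residual. It does not depend on the action, and it changes $Q^i$ by at most $\gamma/(1-\delta)$ for every $k$.

ASSUMPTION 1—Random bias: The vectors $\varepsilon(s)\in[-1,1]^N$ are drawn once, i.i.d. across states. Their coordinates are exchangeable with mean zero, and the coordinate average $\bar\varepsilon(s)$ has variance $\sigma^2>0$.

The bias is *common* if all coordinates are equal, as when firms use the same trained model. It is *independent* if the coordinates are i.i.d.

ASSUMPTION 2—ACQ learning: From an arbitrary initial profile, policies remain in $\mathbf X$ and follow

$$\rho^i_{n+1}(s)\in\rho^i_n(s)+\alpha_n\Big[\arg\max_aQ^i_n(s,a)-\rho^i_n(s)+M^i_{n+1}(s)\Big].\tag{2}$$

The stepsizes $\alpha_n>0$ satisfy $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$. Given the bias, $M_n$ is a martingale difference sequence with bounded second moments, and $\sup_{s,a}|Q_n^i(s,a)-Q^i(s,a;\rho_n)|\to0$ almost surely.

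The market enters through a family of one-shot games. For $d\in\mathbb R^N$, let $G(d)$ have payoffs $u^i(z)+d^ip(z)$ and best replies $BR^i$. A scalar $d$ stands for $(d,\dots,d)$.

DEFINITION 2: $G(d)$ is *stable* if it has a pure Nash equilibrium $z(d)$ with the following property: the only solution of $\dot z_i\in\operatorname{conv}BR^i(z_{-i})-z_i$ that stays in $\mathbf X^N$ for all $t\in\mathbb R$ is the constant $z(d)$.

A stable game has exactly one pure equilibrium. Hence $z(d)$ is continuous where it is defined, and symmetric when $d$ is scalar.

ASSUMPTION 3—The market: $G(d)$ is stable for every scalar $d$. Normalize the static Nash payoff $u^i(z(0))$ to zero, and let

$$H(d)=u^1(z(d))+d\big(p(z(d))-\tfrac12\big),\qquad J(d)=\tfrac12\big(H(d)+H(-d)\big).$$

(i) $H$ is Lipschitz, and $\mathcal C^1$ near $0$.

(ii) For some $\bar d>0$, $z(d)$ is constant on $d\ge\bar d$ and on $d\le-\bar d$, with respective signal probabilities $p_+>p_-$.

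(iii) $0<J(d)<|d|/2$ for $d\neq0$.

The first inequality in (iii) says that firms gain on average when a prize is attached to a randomly chosen signal, because they can steer toward it. Section 3 verifies Assumption 3 for linear Cournot and Bertrand markets with symmetric unimodal noise. The two key statistics are

$$\kappa=H'(0),\qquad\lambda=\delta^2\big(\tfrac12+2\kappa^2\big).$$

### 1.1. The value recursion

Set $v^i(s)=0$ for words of length $k$. Working backward, define

$$d^i(s)=\delta\big(v^i(s1)-v^i(s0)\big),\qquad\rho^*(s)=z(d(s)),\qquad p_s=p(\rho^*(s)),$$

$$v^i(s)=\gamma\varepsilon^i(s)+u^i(\rho^*(s))+\delta\big[p_sv^i(s1)+(1-p_s)v^i(s0)\big].\tag{3}$$

This recursion also makes sense for $\delta=1$. Let $v(s)$ be the average of $v^i(s)$ over firms, and define a remainder $R(s)$ by

$$v(s)=\gamma\bar\varepsilon(s)+\Phi\big(v(s0),v(s1)\big)+R(s),\qquad\Phi(x_0,x_1)=\tfrac\delta2(x_0+x_1)+H\big(\delta(x_1-x_0)\big).\tag{4}$$

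Under common bias, $v^i=v$ and $R=0$.

Write $\|X\|_*=\sup_{m\ge1}\|X\|_m/m$, where $\|\cdot\|_m$ is the $L^m$ norm. Expanding the exponential shows that

$$\|X\|_*\le K\quad\Longrightarrow\quad\mathbb E\exp\big(|X|/(6K)\big)\le2.\tag{5}$$

DEFINITION 3: The bias is *aligned* if it is common, or if $G(d)$ is stable for all $d\in\mathbb R^N$ and the following hold.

(i) $\|R(s)\|_*$ and $\|v^i(s)-v(s)\|_*$ are at most $K\gamma$, with $K$ independent of $s,k,\gamma$ and $\delta\le1$.

(ii) At each fixed height, $R(s)=o(\gamma)$ as $\gamma\to0$, uniformly in $\varepsilon$ and $\delta$.

Proposition 4 gives conditions on primitives under which independent biases are aligned.

Values in disjoint subtrees are independent, and the law of $v(s)$ depends only on the height $j$ of $s$. Let $v_j,v_j'$ be independent variables with this law, and put

$$m_j=\mathbb Ev_j,\qquad D_j=\delta(v_j-v_j').$$

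Since $D_j$ is symmetric, (4) gives, for aligned bias,

$$m_{j+1}-\delta m_j=\mathbb EJ(D_j)+O(\gamma).\tag{6}$$

The error term is zero under common bias.

REMARK 1: Near zero, $\Phi$ has weights $\delta(\frac12\pm\kappa)$, so each step backward multiplies the variance of values by $\lambda$. By (6), dispersion in values turns into profit: firms steer toward the histories after which competition happens to be soft. The main difficulty is to show that dispersion never collapses once the linear approximation fails.

## 2. PROOFS FOR THE GENERAL MARKET CLASS

Throughout this section, Assumptions 1–3 hold and the bias is aligned. The letters $c,C$ denote positive constants that may change between lines. Unless stated otherwise, they depend only on the market and the law of $\varepsilon(s)$.

### Theorem 1

THEOREM 1: *For every realization of the bias and every initial profile, $\rho_n\to\rho^*$ almost surely. In the true repeated game, no deviation from $\rho^*$ after any history raises a firm's normalized discounted payoff by more than $2\gamma$. If $\gamma=0$, then $\rho^*(s)=z(0)$ at every state.*

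PROOF: Fix the bias. The critic is continuous in $(a,\rho)$, so

$$F^i_s(\rho)=\operatorname{conv}\arg\max_aQ^i(s,a;\rho)-\rho^i(s)$$

has a closed graph and nonempty compact convex values. Extend $F$ outside the policy space by evaluating the argmax at the nearest profile.

By compactness and the uniform consistency of $Q^i_n$, the pair formed by $\rho_n$ and the drift in (2) is at vanishing distance from the graph of $F$. Also, $\sum\alpha_nM_{n+1}$ converges almost surely. The interpolated process is therefore a bounded perturbed solution of $\dot\rho\in F(\rho)$ in the sense of Benaïm et al. (2005, Definition II). By their Theorem 3.6 and Lemma 3.5, its limit set $\mathcal L$ is invariant: each point of $\mathcal L$ lies on a solution that stays in $\mathcal L$ for all $t\in\mathbb R$.

Suppose that every $\rho\in\mathcal L$ agrees with $\rho^*$ at all heights below $j$. This is vacuous for $j=1$. Put $V^i=\max_aQ^i(\varnothing,a;\rho)$. Backward induction in (1) shows that, at any $s$ of height $l\le j$,

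$$Q^i(s,a;\rho)=u^i(a,\rho^{-i}(s))+d^i(s)\,p(a,\rho^{-i}(s))+\gamma\varepsilon^i(s)+\delta v^i(s0)+\delta^lV^i.$$

The last three terms do not depend on $a$. So at height $j$, the $s$-coordinate of any solution in $\mathcal L$ solves the best reply inclusion of $G(d(s))$. By stability it equals $\rho^*(s)$. Induction gives $\mathcal L=\{\rho^*\}$.

Each $\rho^{*i}$ is greedy for its critic. It is therefore optimal among all strategies when stage payoffs are $u^i+\gamma\varepsilon^i(s)$. Removing the bias changes every normalized payoff by at most $\gamma$, which proves the second claim. If $\gamma=0$, (3) gives $v^i\equiv0$. *Q.E.D.*

### Theorem 2

Let $\Pi^i$ be firm $i$'s true long-run average profit under $\rho^*$:

$$\Pi^i=\frac1k\,\mathbb E_y\sum_{t=0}^{k-1}u^i(\rho^*(s_t)),\qquad s_0=\varnothing.$$

Here $\mathbb E_y$ averages over signals with the bias held fixed. Static Nash play gives $\Pi^i=0$. Probabilities below refer to the draw of the bias.

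THEOREM 2: *Suppose $|\kappa|>\frac12$. There are $c,C,\gamma_0>0$ and $\delta_0<1$ such that, for all $\delta\in[\delta_0,1)$, $\gamma\in(0,\gamma_0]$ and $k\ge C\log(1/\gamma)$,*

$$\mathbb P\big[\Pi^i\ge c\ \text{ for every firm } i\big]\ \ge\ 1-C\exp(-ck).$$

PROOF: The first part shows that profits concentrate around

$$\pi_k=\frac1k\sum_{j=0}^{k-1}\mathbb EJ(D_j).$$

The second part bounds $\pi_k$ from below.

*1) Profits concentrate.*

LEMMA 1: *Let $X_0=0,X_1,X_2,\dots$ be bounded symmetric random variables. Suppose that for each $j$,*

$$|X_{j+1}|\le|WX+(1-W)X'|+Y,$$

*where $X,X'$ are independent copies of $X_j$, $W\in[1-q,q]$, and $\|Y\|_*\le K$. The variables $W,Y$ may depend on $X,X'$. Then $\|X_j\|_*\le C_qK$ for all $j$, where $C_q$ depends only on $q$.*

PROOF: Write $X,X'$ as their moduli times independent fair signs. If the signs agree, convexity gives $|WX+(1-W)X'|^m\le q(|X|^m+|X'|^m)$. If they differ, the same bound holds with $q^m$ in place of $q$. Hence

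$$\mathbb E|WX+(1-W)X'|^m\le(q+q^m)\,\mathbb E|X_j|^m.$$

Choose $m_*$ with $q+q^{m_*}<1$ and $1-q2^{1/m_*}\ge\frac23(1-q)$. With $a_m=\sup_j\|X_j\|_m$, iteration gives $a_{m_*}\le C_qK$.

For higher moments, use

$$|WX+(1-W)X'|\le q\max(|X|,|X'|)+(1-q)|XX'|^{1/2}.$$

This gives $\|X_{j+1}\|_m\le q2^{1/m}\|X_j\|_m+(1-q)a_{m/2}+Km$. For $m=2m_*,4m_*,\dots$ it follows that

$$\frac{a_m}m\le\frac34\cdot\frac{a_{m/2}}{m/2}+\frac{3K}{2(1-q)}.$$

So $a_m/m\le C_qK$ along this sequence. Monotonicity of $a_m$ extends the bound to all $m$. *Q.E.D.*

By Assumption 3(ii), $\Phi$ is within a constant of $\delta\max_{p\in\{p_-,p_+\}}[px_1+(1-p)x_0]$. An increment of this maximum is a weighted average of the increments of $x_1$ and $x_0$, with a weight in $[p_-,p_+]$. Thus Lemma 1 applies to $X_j=v_j-v_j'$. By Jensen's inequality and Definition 3, for every $s$ of height $j$ and all $\delta,\gamma\le1$,

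$$\|v(s)-m_j\|_*\le C,\qquad\|v^i(s)-m_j\|_*\le C.\tag{7}$$

In particular, (6) gives $|m_{j+1}-\delta m_j|\le C$.

PROPOSITION 1: *For all $\delta,\gamma,k$ and $\tau\in(0,1]$, with probability at least $1-C\exp(-c\tau k)$,*

$$\max_i|\Pi^i-\pi_k|\le\tau+C(\gamma+1-\delta).$$

PROOF: Fix $i$, and let $x(s)=v^i(s)-m_{k-|s|}$. Summing (3) along the path of play and using (6),

$$k\Pi^i=k\pi_k+O(k\gamma)+x(\varnothing)+(1-\delta)\,\mathbb E_y\sum_{t=1}^{k-1}x(s_t).$$

By (5) and (7), $|x(\varnothing)|\le\tau k$ except with probability $2\exp(-c\tau k)$.

The path of play depends on the bias, so I bound the last sum over all paths at once. Fix a path $s_0,\dots,s_k$, and let $s_t'$ be the sibling of $s_t$. By (3),

$$|x(s_t)|\le q|x(s_{t+1})|+|x(s'_{t+1})|+C.$$

Since $x(s_k)=0$, summing gives

$$(1-q)\sum_t|x(s_t)|\le Ck+\sum_{t=1}^k|x(s_t')|.$$

The siblings head disjoint subtrees, so the $x(s'_t)$ are independent. By (5), (7) and Markov's inequality, the last sum exceeds $C'k$ with probability at most $4^{-k}$ when $C'$ is large. A union bound over the $2^k$ paths and the $N$ firms completes the proof. *Q.E.D.*

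*2) Dispersion emerges and persists.*

Consider how a single nonzero value travels toward the root when all other values are zero. Put

$$h_0(d)=\tfrac d2+H(-d),\qquad h_1(d)=\tfrac d2+H(d),\qquad\varphi_y(x)=h_y(\delta x).$$

Then $\varphi_0(x)=\Phi(x,0)$ and $\varphi_1(x)=\Phi(0,x)$. Three facts follow from $|\kappa|>\frac12$ and Assumption 3:

(a) The slopes $h_y'(0)=\frac12\pm\kappa$ are nonzero.

(b) $|h_y(d)|\ge(1-q)|d|-C$.

(c) For $d\ne0$, the sum $h_0(d)+h_1(d)=d+2J(d)$ is nonzero and has the sign of $d$.

By (a) and (b), the set $\mathcal N=\{d\ne0:h_0(d)h_1(d)=0\}$ is compact.

DEFINITION 4: A discount factor $\delta\le1$ is *regular* if no infinite sequence in $\mathcal N$ satisfies $d_{n+1}=\delta(d_n+2J(d_n))$.

Every $\delta$ close enough to $1$, including $1$, is regular. Indeed, $J$ is bounded away from zero on $\mathcal N$, so such a sequence would increase by at least a fixed amount at each step.

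PROPOSITION 2: *Let $\Delta\subset(0,1]$ be a compact set of regular discount factors with $\lambda>1$. There are $c,C,\gamma_0>0$, depending also on $\Delta$, such that $\mathbb EJ(D_j)\ge c$ for all $\delta\in\Delta$, $\gamma\in(0,\gamma_0]$ and $j\ge C\log(1/\gamma)$.*

The proof needs two lemmas, and all estimates are uniform over $\Delta$. Let $\chi(x)$ be the projection of $x$ onto $[-1,1]$, and let $\psi=\chi^2$. For a binary word $\omega$, let $\varphi_\omega$ be the corresponding composition of $\varphi_0$ and $\varphi_1$.

LEMMA 2: *There is $n$ such that $\sum_{|\omega|=n}\psi(\varphi_\omega(x))\ge49\,\psi(x)$ for all $x\in\mathbb R$.*

PROOF: For $r\in(0,1]$, put $\psi_r(x)=\min(x^2,r^2)$ and $\Psi_n(x)=\sum_{|\omega|=n}\psi_r(\varphi_\omega(x))$. Note that $\psi_r(ax)\ge\min(a^2,1)\psi_r(x)$. I treat three ranges of $x$.

*Small $x$.* The slopes $\varphi_y'(0)$ are nonzero and their squares sum to $\lambda>1$. Hence $\sum_y\min(\varphi_y'(0)^2,1)>1$. So there are $r_0>0$ and $\mu\in(1,2]$, independent of $r$, with $\Psi_1(x)\ge\mu\psi_r(x)$ for $|x|\le r_0$.

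*Large $x$.* By (b), there is $r_1\ge1$ such that both $|\varphi_y(x)|\ge1$ when $|x|\ge r_1$. There $\Psi_1(x)=2\psi_r(x)$.

*Intermediate $x$.* Fix $x\ne0$. By (c), the number of words of length $n$ with $\varphi_\omega(x)\ne0$ is positive and nondecreasing in $n$. Suppose it always equals one, and call the nonzero values $x_n$. Then $d_n=\delta x_n$ is a sequence excluded by regularity. So the number eventually reaches two. By compactness, there are $n_0$ and $r$ such that, whenever $r_0\le|x|\le r_1$, two words of length $n_0$ have $|\varphi_\omega(x)|\ge r$. There $\Psi_{n_0}(x)\ge2\psi_r(x)$.

With this $r$, every $x$ has some $t\in\{1,n_0\}$ with $\Psi_t(x)\ge\mu\psi_r(x)$. Facts (a)–(c) also give $\max_y|\varphi_y(x)|\ge c|x|$ for some $c\in(0,1]$, so $\Psi_{n+1}\ge c^2\Psi_n$. I claim that

$$\Psi_n(x)\ge c^{2n_0}\mu^{n/n_0-1}\psi_r(x).$$

For $n\le n_0$ this follows from $\Psi_{n+1}\ge c^2\Psi_n$. For larger $n$ it follows by induction from $\Psi_n(x)=\sum_{|\omega|=t}\Psi_{n-t}(\varphi_\omega(x))$. Since $r^2\psi\le\psi_r\le\psi$, a large $n$ proves the lemma. *Q.E.D.*

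Fix this $n$. Let $\Phi_n:\mathbb R^{2^n}\to\mathbb R$ apply $\Phi$ through $n$ levels of the tree. For a random variable $X$, let $\mathcal TX$ be $\Phi_n$ evaluated at independent copies $X_\omega$ of $X$. Measure dispersion by

$$\Lambda(X)=\sup_{a\in\mathbb R}\ \operatorname{sd}\chi(X-a),$$

where sd denotes standard deviation. This functional is invariant under shifts and vanishes only on constants. It is continuous under weak convergence and satisfies $|\Lambda(X)-\Lambda(Y)|\le\|X-Y\|_2$.

LEMMA 3: *There is $\eta>0$ such that $\Lambda(X)\le\eta$ implies $\Lambda(\mathcal TX)\ge3\Lambda(X)$.*

PROOF: Shifting $X$ only shifts $\mathcal TX$, so assume $\mathbb E\chi(X)=0$. Put $\theta=\mathbb E\psi(X)$. Since $|\chi(X-a)-\chi(-a)|\le2|\chi(X)|$,

$$\sqrt\theta\le\Lambda(X)\le2\sqrt\theta.$$

Consider

$$\Gamma(x)=\chi(\Phi_n(x))-\sum_\omega\chi(\varphi_\omega(x_\omega)).$$

This function is bounded, Lipschitz, and zero on every coordinate axis. Hence $\Gamma(x)^2\le C\sum_{\omega'\ne\omega}\psi(x_{\omega'})$ for each $\omega$. Also, $\Gamma(x)=o(\|x\|)$ at the origin.

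Take $r\in(0,1)$ and split according to whether some $|X_\omega|$ exceeds $r$. Independence and $\mathbb P[|X|>r]\le\theta/r^2$ give

$$\mathbb E\Gamma^2\le o_r(1)\,\theta+C\theta^2/r^2,$$

where $o_r(1)\to0$ as $r\to0$. The same split gives

$$|\mathbb E\chi(\varphi_\omega(X))|=\big|\mathbb E[\chi(\varphi_\omega(X))-\varphi_\omega'(0)\chi(X)]\big|\le o_r(1)\sqrt\theta+C\theta/r^2.$$

Taking $r=\theta^{1/8}$, these two bounds are $o(\theta)$ and $o(\sqrt\theta)$, uniformly in the law of $X$. By independence and Lemma 2, the variance of $\sum_\omega\chi(\varphi_\omega(X_\omega))$ is at least $(49-o(1))\theta$. For small $\theta$, therefore,

$$\Lambda(\mathcal TX)\ge\operatorname{sd}\chi(\mathcal TX)\ge6\sqrt\theta\ge3\Lambda(X).$$

*Q.E.D.*

PROOF OF PROPOSITION 2: Write $\Lambda_j=\Lambda(v_j)$. By (7), the laws of $v_j-m_j$ lie in a fixed weakly compact set.

If $X$ is not constant, neither is $\mathcal TX$, because $\Phi_n$ is continuous and $\Phi_n(a,\dots,a)=\delta^na$. By compactness, there is $\eta'>0$ such that $\Lambda_j\ge\eta$ implies $\Lambda(\mathcal Tv_j)\ge\eta'$.

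Since $\Phi$ is Lipschitz, (4) couples $v_{j+n}$ and $\mathcal Tv_j$ within $L^2$ distance $C_1\gamma$, for a constant $C_1$. Together with Lemma 3, this gives

$$\Lambda_{j+n}\ge\min(3\Lambda_j,\eta')-C_1\gamma.\tag{8}$$

It remains to start the growth. At a fixed height $j$, linearizing (4) shows that $v_j=O(\gamma)$ and that

$$\operatorname{Var}(v_j)/\gamma^2\to\sigma^2\sum_{l<j}\lambda^l\ge\sigma^2j\qquad\text{as }\gamma\to0.$$

Choose $j_1$ with $\sigma\sqrt{j_1}>2C_1$. For small $\gamma$, we have $C_1\gamma\le\eta'/2$ and $\Lambda_j\ge C_1\gamma$ for $j_1\le j<j_1+n$. Whenever $\Lambda_j\ge C_1\gamma$, (8) gives $\Lambda_{j+n}\ge\min(2\Lambda_j,\eta'/2)$. Hence $\Lambda_j\ge\eta'/2$ for all $j\ge C\log(1/\gamma)$.

Finally, $\Lambda_j^2\le2\,\mathbb E\psi(v_j-v_j')$, so $\mathbb P[|D_j|\ge c]\ge c$ at these heights. By Assumption 3, $J$ is nonnegative and bounded away from zero on $\{|d|\ge c\}$. *Q.E.D.*

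To conclude, apply Proposition 2 with $\Delta=[\delta_1,1]$ for $\delta_1$ close to one. This is allowed because $|\kappa|>\frac12$ gives $\lambda>1$ there. Since $J\ge0$, there is $c_1>0$ with $\pi_k\ge c_1$ for all $k\ge C\log(1/\gamma)$. Now apply Proposition 1 with $\tau=c_1/4$, taking $\gamma_0$ and $1-\delta_0$ so small that its other error term is at most $c_1/4$. *Q.E.D.*

### Theorem 3

The next result shows that the threshold on $\kappa$ and the order of $k$ in Theorem 2 cannot be improved. It also identifies $\lambda=1$ as the critical level of patience for logarithmic memory.

THEOREM 3: *Let the bias be common, fix $\delta\in(0,1)$, and let $\gamma\to0$ with $k=k(\gamma)$. Then $\max_s\|\rho^*(s)-z(0)\|\to0$ in probability in each of the following cases:*

1. *$|\kappa|<\frac12$, with $k$ arbitrary.*
2. *$\lambda<1$ and $k\gamma^2\to0$.*
3. *$k\le c\log(1/\gamma)$, for a small enough constant $c$.*

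*Suppose instead that $\lambda>1$ and $\delta$ is regular. There is $C(\delta)$ such that, if $k\ge C(\delta)\log(1/\gamma)$, expected normalized discounted profit from $\varnothing$ has a positive lower limit.*

PROOF: In cases 1–3 it suffices to show that $\max_s|d(s)|\to0$ in probability.

*Case 1.* Choose $r$ with $|H(d)|\le|d|/2$ on $[-r,r]$. If $|x_0|,|x_1|\le r/2$, then $\Phi(x_0,x_1)$ lies between $\delta x_0$ and $\delta x_1$. When $\gamma/(1-\delta)\le r/2$, induction gives $|v(s)|\le\gamma/(1-\delta)$ at every state.

*Case 2.* Choose $r,\zeta>0$ such that $|H'-\kappa|\le\zeta$ on $[-r,r]$ and

$$\tilde\lambda=\delta^2\sum_\pm\big(|\tfrac12\pm\kappa|+\zeta\big)^2<1.$$

Replace $H$ outside $[-r,r]$ by its continuous extension with slope $\kappa$. Let $\tilde d(s)$ be the value differences in the modified recursion. Each has mean zero.

The inequality of McDiarmid (1989) concerns a function of independent inputs that changes by at most $b_l$ when input $l$ changes. Such a function deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum b_l^2)$. Multiplying Lipschitz constants along the tree gives $\sum b_l^2\le8\gamma^2/(1-\tilde\lambda)$ for $\tilde d(s)$. Thus

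$$\mathbb P\Big[\max_s|\tilde d(s)|>t\Big]\le2^{k+1}\exp\Big(-\frac{(1-\tilde\lambda)t^2}{4\gamma^2}\Big)\to0.$$

For $t\le r$, the original and modified recursions coincide outside this event.

*Case 3.* Since $\Phi$ is Lipschitz and $\Phi(0,0)=0$, we have $|v(s)|\le\gamma C^k$.

For the last claim, (6) and Proposition 2 with $\Delta=\{\delta\}$ give $m_k\ge\mathbb EJ(D_{k-1})\ge c(\delta)$. Expected normalized profit is at least $(1-\delta)m_k/(1-\delta^k)-\gamma$. *Q.E.D.*

## 3. COURNOT AND BERTRAND EXAMPLES

Let $\mathbf X=[-w,w]$, $Z=\sum_iz_i$ and $Z_{-i}=Z-z_i$. Take

$$u^i(z)=-\tfrac12z_i^2+bz_iZ_{-i}+eZ_{-i},\qquad e>0,\quad-\tfrac12\le b\le\tfrac1{2(N-1)}.\tag{9}$$

Two standard markets have this form.

- *Cournot.* Profit is $x_i(1-\sum_lx_l)$, and $z_i$ is the cut in output below $1/(N+1)$. After halving payoffs, $b=-\frac12$ and $e=\frac1{2(N+1)}$.
- *Bertrand.* Profit is $x_i(a-\frac12x_i+b\sum_{l\ne i}x_l)$ with $b>0$, and $z_i$ is the excess over the Nash price $x_N$. Here $e=bx_N$.

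The signal records whether a noisy market price is above its competitive level, in the spirit of Green and Porter (1984). Thus $p(z)=P(Z)$, where $P$ is a c.d.f. with an even density $f$ and $P(Nw)<1$. On $[0,Nw]$, let $f$ be positive, nonincreasing and $\mathcal C^1$.

Put $A=1-b(N-1)\ge\frac12$. When all firms play the same action $z$, each earns

$$U(z)=e(N-1)z-(A-\tfrac12)z^2.$$

The quadratic part of $\sum_iu^i$ is negative semidefinite, so $\sum_iu^i\le e(N-1)Z$. A gain in long-run profits therefore implies a higher average price.

PROPOSITION 3: *These markets satisfy Assumption 3, with $\kappa=e(N-1)f(0)/A$. If $\kappa>\frac12$, at most one discount factor is not regular.*

PROOF: *Stability.* Reflecting $(z,d)$ reflects best replies, so take $d\ge0$. Facing rival total $t$, a firm chooses the market total $r\in[t-w,t+w]$ to maximize

$$-\tfrac12r^2+(1+b)rt+dP(r).$$

Let $B(t)$ be the set of maximizers. Strictly increasing differences give $\max B(t)\le\min B(t')$ for $t<t'$. Equality is impossible. A shared maximizer would have marginal payoff at least $0$ at $t$ and at most $0$ at $t'$, although the marginal payoff strictly increases in $t$. By compactness, $\min B(t')-\max B(t)\ge c(\eta)>0$ whenever $t'-t\ge\eta>0$.

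The best reply inclusion reads $\dot z_i\in\operatorname{conv}B(Z-z_i)-Z$. If $z_i-z_l\ge\eta$, then $\dot z_i-\dot z_l\le-c(\eta)$, so the gap is unbounded backward in time. Hence every solution that stays in $\mathbf X^N$ for all real times lies on the diagonal.

Suppose all rivals play $z$, so that $t=(N-1)z$. The marginal payoff at own action $a$ is $-a+bt+df(a+t)$.

- If $z<0$, every best reply is at least $\min(bt,w)$, which exceeds $z$.
- If $z\ge0$, the marginal payoff is positive for $a<-t$ and strictly decreasing for $a\ge-t$. The best reply is then unique. Subject to the bound $w$, it lies above or below $z$ according to the sign of $df(Nz)-Az$.

The last expression is strictly decreasing in $z$. Let $z(d)$ be its zero in $[0,w]$, or $w$ if there is none. This is a Nash equilibrium. At every other point of the diagonal, all velocities point strictly toward it, uniformly outside any neighborhood. A solution through another point would thus leave $\mathbf X^N$ backward in time. So $G(d)$ is stable.

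*Conditions (i)–(iii).* Put $\bar d=Aw/f(Nw)$. On $[-\bar d,\bar d]$, the function $z(d)$ is the inverse of $z\mapsto Az/f(Nz)$, and beyond this interval it is constant. It is odd, Lipschitz and $\mathcal C^1$ near zero, with slope $f(0)/A$ there. Writing $z=z(d)$,

$$H(d)=e(N-1)z+J(d),\qquad J(d)=d\big(P(Nz)-\tfrac12\big)-(A-\tfrac12)z^2.\tag{10}$$

This gives (i), (ii), the formula for $\kappa$, and $J(d)<|d|/2$. For $d>0$, we have $P(Nz)-\frac12\ge Nzf(Nz)$ and $df(Nz)\ge Az$. Therefore

$$J(d)\ge\big((N-1)A+\tfrac12\big)z^2>0.$$

*Regularity.* Let $\delta<1$. By fact (c), a sequence as in Definition 4 keeps its sign. A negative sequence satisfies $|d_{n+1}|<\delta|d_n|$ and so leaves $\mathcal N$. For $d>0$, we have $h_1(d)>0$ and

$$\frac{h_0(d)}d=P(Nz)-\big[(A-\tfrac12)z+e(N-1)\big]\frac zd.$$

This ratio is strictly increasing for $d\ge\bar d$. For $d<\bar d$, substitute $z/d=f(Nz)/A$. The derivative in $z$ is then at least $(N-1)f(Nz)>0$. So $\mathcal N$ has at most one positive point $d_1$, and only $\delta=d_1/(d_1+2J(d_1))$ can fail to be regular. *Q.E.D.*

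In Cournot duopoly, $\kappa=f(0)/9$. With Gaussian demand shocks and common bias, Theorem 2 applies when the standard deviation is below $2/(9\sqrt{2\pi})\approx0.089$. This is about 27% of the competitive margin. Above that level, Theorem 3 shows that small common biases leave play near Nash for every memory length.

### 3.1. Independent biases

In price competition, firms need not share their errors. Under the condition below, their disagreements stay of order $\gamma$ while their average error is amplified.

PROPOSITION 4: *In (9), let $b>0$ and let the shock be uniform on $[-L,L]$, with*

$$(N+2)w+\frac e{1+b}<L<\frac{e(N-1)}A.$$

*Then $\kappa>\frac12$, and every bias satisfying Assumption 1 is aligned. In particular, Theorems 1 and 2 hold for independent biases.*

The range for $L$ is nonempty for every $N$ and $b>0$ once $w$ is small. One example is $N=3$, $b=e=0.2$, $w=0.05$ and $L=0.5$.

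PROOF: Put $\beta=1/(2L)$, so that $p=\frac12+\beta Z$ and $\kappa=\beta e(N-1)/A>\frac12$. The best reply in $G(d)$ is the projection of $bZ_{-i}+\beta d^i$ onto $\mathbf X$. This map is a contraction in the maximum norm. Hence $G(d)$ is stable for all $d\in\mathbb R^N$, and $z(d)$ is Lipschitz.

In equilibrium, $z_i$ is the projection of $(bZ+\beta d^i)/(1+b)$ onto $\mathbf X$. For two firms $i,l$, there is thus $\theta\in[0,1]$ with

$$z_i-z_l=\frac{\theta\beta(d^i-d^l)}{1+b}.$$

Moreover, $u^i-u^l=g\,(z_i-z_l)$, where $g=bZ-e-(\frac12+b)(z_i+z_l)$ satisfies $|g|\le e+2w$. By (3), the difference $X=v^i-v^l$ obeys

$$X(s)=\gamma\big(\varepsilon^i(s)-\varepsilon^l(s)\big)+\delta\big[WX(s1)+(1-W)X(s0)\big],\qquad W=p_s+\frac{\theta\beta g}{1+b}.$$

The lower bound on $L$ gives

$$|W-\tfrac12|\le\beta\big[(N+2)w+e/(1+b)\big]<\tfrac12.$$

By exchangeability, $X(s)$ is symmetric. Lemma 1, with a suitable $q$, yields $\|v^i(s)-v^l(s)\|_*\le C\gamma$.

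To bound $R$, write $d=d(s)$. Let $\hat d$ be the average of its coordinates, and let $\xi=\max_i|d^i-\hat d|$, so that $\|\xi\|_*\le C\gamma$. Comparing (3) and (4),

$$R(s)=\frac1N\sum_i\big[u^i(z(d))-u^i(z(\hat d))\big]+\hat d\,\big[p(z(d))-p(z(\hat d))\big].$$

Hence $|R|\le C(1+|\hat d|)\min(\xi,1)$. If $|\hat d|\ge\bar d+\xi$, both equilibria are the same corner and $R=0$. So $|R|\le C\xi$ in all cases, which proves Definition 3(i).

At a fixed height, $d=O(\gamma)$. For small $d$ no constraint binds, so $z(d)$ and $z(\hat d)$ have the same total. The linear terms in $R$ then cancel, leaving $R=O(\gamma^2)$. *Q.E.D.*

### 3.2. The size of the gain

The constant in Theorem 2 comes from a compactness argument. With sharp monitoring, the outcome can be identified. Let the shock be uniform on $[-L,L]$ with $L>Nw$, and suppose $Nw<e(N-1)/A$. Then $U$ is increasing on $\mathbf X$, so $U(w)$ is the highest feasible profit per firm.

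THEOREM 4: *Let the bias be common. For every $\gamma\in(0,1]$ and $\zeta>0$ there is $k_0$ with the following property. For each $k\ge k_0$, if $\delta$ is close enough to $1$ and $L$ is close enough to $Nw$, then*

$$\mathbb P\big[\Pi^i\ge U(w)-2\gamma-\zeta\big]\ge1-\zeta.$$

In Cournot duopoly any $w<1/18$ is allowed, so $U(w)$ can be arbitrarily close to $8/9$ of the gain from unrestricted monopoly.

PROOF: For fixed $k$, $\Pi^i$ is continuous in $(\delta,L)$, uniformly in the bias, up to and including $(1,Nw)$. I work at that point. There $k\Pi^i\ge v(\varnothing)-k\gamma$ and $\kappa>\frac12$. Also $\Phi\ge\max(x_0,x_1)-C$, and

$$\Phi(x_0,x_1)=\begin{cases}x_1+U(w)&\text{if }x_1-x_0\ge\bar d,\\x_0+U(-w)&\text{if }x_0-x_1\ge\bar d.\end{cases}\tag{11}$$

Fix $\nu<U(w)-\gamma$. It suffices to show that $v_k/k\ge\nu-o(1)$ in probability. Constants in this proof may depend on $\gamma$ and $\nu$.

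*1) Gaps of size $\bar d$ occur at all large heights.* Condition on a state's own bias and on the unordered pair of its successors' values. By (10), its value is then a constant plus $\pm\kappa\min(|d(s)|,\bar d)$, with a fair sign. For two independent states, both signs widen the gap between their values with probability at least $\frac14$. Hence, for $r\le\bar d$,

$$\mathbb P[|D_{j+1}|\ge2\kappa r]\ge\tfrac14\,\mathbb P[|D_j|\ge r]^2.$$

For $j\ge1$, $D_j$ contains an independent, symmetric, nondegenerate summand $\gamma(\varepsilon-\varepsilon')$. So $\mathbb P[|D_j|\ge c]\ge c$ for all $j\ge1$. Since $2\kappa>1$, finitely many iterations give $j_0$ and $\eta_0>0$ with $\mathbb P[|D_j|\ge\bar d]\ge\eta_0$ for all $j\ge j_0$.

*2) Upper quantiles advance at speed $\nu$.* Put $a_\pm=U(\pm w)-\gamma-\nu$, so that $a_+>0$ and $a_+>a_-$. Choose $n\ge2$ with $(n-1)a_++a_-\ge0$. Then choose $\eta\in(0,\eta_0/4]$ with $n(1-\eta)^n>1$.

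Let $x_j$ be the largest $x$ with $\mathbb P[v_j\ge x]\ge\eta$. Then $\mathbb P[v_j>x_j]\le\eta$. Two values in $(x_j-\bar d,x_j]$ differ by less than $\bar d$, so step 1 gives $\mathbb P[v_j\le x_j-\bar d]\ge\eta$ for $j\ge j_0$.

I claim there is $T$ such that every $j\ge j_0$ has some $t\in\{1,\dots,T\}$ with $x_{j+t}>x_j+\nu t$. Suppose instead that $x_{j+t}\le x_j+\nu t$ for all $t\le T$, and put

$$g_t(r)=\mathbb P[v_{j+t}\ge x_j+\nu t+r].$$

For $t<T$, (11) gives

$$g_{t+1}(r+a_+)\ge\eta\,g_t(r)\qquad(r\ge0),$$

$$g_{t+1}(r)\ge(1-\eta)\big[g_t(r-a_+)+g_t(r-a_-)\big]\qquad(r\ge\bar d+a_+).$$

In the first inequality, successor $1$ has the high value and successor $0$ has value at most $x_{j+t}-\bar d$. In the second, either successor has the high value and the other has value at most $x_{j+t}$. These last two events are disjoint.

Let $r^*=\bar d+na_+$ and $t_1=\lceil r^*/a_+\rceil$. Since $g_0(0)\ge\eta$, the first inequality gives $g_{t_1}(r^*)\ge\eta^{t_1+1}$. Iterate the second inequality $n$ times, keeping the $n$ terms in which $a_-$ appears exactly once:

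$$g_{t+n}(r^*)\ge n(1-\eta)^n\,g_t(r^*).$$

For $T$ large, independently of $j$, this forces a probability above one. The claim follows. Applying it repeatedly gives a sequence of heights $j$, with gaps at most $T$, along which $x_j\ge\nu j-C$.

*3) From quantiles to the root.* Fix $l$. For large $k$, choose such a height $j$ in $[k-l-T,k-l]$. Since $\Phi\ge\max(x_0,x_1)-C$, the root value is at least the largest of $2^l$ independent copies of $v_j$, minus $C(l+T)$. Thus $v_k\ge\nu k-C(l+T)$ with probability at least $1-(1-\eta)^{2^l}$. Let $k\to\infty$ and then $l\to\infty$. *Q.E.D.*

## 4. DISCUSSION OF RELATED LITERATURE

The learning rule and the question of robustness to bias come from Possnig (2023) and its online appendix; see also Possnig (2026). There the state variable is fixed before the bias is made small, and static Nash play is rejected when the state variable makes it unstable. Here static Nash play attracts every unbiased trajectory, and for fixed $k$ the limit $\rho^*$ approaches it as $\gamma\to0$. Theorem 2 shows that this robustness can require a bias exponentially small in $k$, and it determines what is learned otherwise.

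Ashkenazi-Golan et al. (2024) prove folk theorems for Q-learning and gradient learning started near a strict equilibrium. Those results establish which outcomes can be learned, without selecting among them. The closest selection result I know is Wang and Wu (2026). They obtain collusion as the stochastically stable outcome of a belief-testing rule in which players with low values explore more often. The rule studied here has no such tilt toward high payoffs, and it converges almost surely. Banchio and Mantegazza (2022) explain cooperation among memoryless algorithms through a coupling of their estimates. In the present model, the limit is an approximate equilibrium sustained by continuation play.

Simulations such as Calvano et al. (2020) motivate the question. Koulouris and Campajola (2026) report that within-episode history makes supra-competitive outcomes more frequent among deep learners in a finite-horizon trading game. That finding is consistent with the mechanism here, although their model is outside my assumptions.

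Small departures from rationality are known to undo backward induction (Radner (1980), Kreps et al. (1982)). The idea that smooth games amplify a tiny perturbation backward through time appears in Chou and Geanakoplos (1988) and Conlon (1996). Those papers choose the perturbation or the strategies so as to support cooperation. Theorem 2 shows that no such choice is needed: all but an exponentially small fraction of mean-zero perturbations produce collusion, as the unique limit of learning.

Arieli and Babichenko (2016) show that backward induction is asymptotically efficient in certain perfect-information games with i.i.d. terminal payoffs. Their payoffs are entirely random, whereas here a vanishing perturbation must overturn the incentives of a fixed stage game. The geometric-growth contradiction in Theorem 4 resembles their argument and standard arguments for branching random walks.

Several tools are borrowed. The games $G(d)$ follow the decomposition of Abreu et al. (1990). Equation (4) is a distributional recursion of the kind surveyed by Aldous and Bandyopadhyay (2005). Lemma 3 is in the spirit of the projection of Hoeffding (1948). Treating the market total as the choice variable in Proposition 3 follows Amir and Lambson (2000).

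Some questions remain open. The proofs use a binary signal, biases that are independent across states, and a memory that is periodically cleared. They do not cover a sliding window of past prices. Biases that are independent across firms are covered only under Proposition 4. Finally, I have not shown in general that $\pi_k$ converges, or that its limit is independent of the law of the bias.
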